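# A One-Half Barrier for Linear Self-Trained Reward Reshaping in Hard-Latency XR Power Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—The context-aware constrained reinforcement learning (CACRL) scheduler of Wang and Liu reshapes delayed packet dropout costs with a potential trained from the very critic that it reshapes. Its convergence analysis takes this potential to be ideal. This paper determines how far the actual training loop can be pushed. With lookup tables, on-policy samples, reshaping gain $\beta\ge0$ and relative step size $\kappa$, the loop converges, up to additive constants, on every finite ergodic instance if and only if $\beta\le1$ and $\kappa\ge2\beta$. CACRL lies at the corner $(1,2)$, and its potential tends to one half of the value function. This fraction is optimal among all fixed linear rules that compute the potential of a state from the reshaped critic at that state, on the critic's time scale. Every such rule aiming at a larger fraction diverges on some single-user XR queue under a fixed policy. For separate linear heads with centered features and i.i.d. traffic with latency $D$, we find a gain threshold $\beta_D\sim\pi/D$. Above it, some features cause divergence under every fixed uniformly ergodic policy. Below it, convergence is guaranteed for schedulers that forget their past in $D$ slots. The gain of CACRL exceeds $\beta_D$ exactly when $D\ge5$.

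## I. Introduction

An extended reality (XR) packet is lost unless it is delivered within $D$ timeslots. A learning scheduler therefore sees the consequence of a poor power decision late, and only through occasional dropouts. CACRL [1] addresses this by adding $V(s_{t+1})-V(s_t)$ to the dropout cost. Its critic learns from the reshaped cost, and its potential $V$ is fitted to that critic. The analysis in [1] shows that reshaping preserves the optimization problem, and then assumes an accurate potential. It leaves open whether the feedback loop between the two learners is stable, and whether a better loop could deliver a better potential.

Policy invariance is known for fixed potentials [2] and time-varying ones [3], and learned potentials appear in [4]. The design in [1] cites Zou *et al.* [5], who argue that the ideal potential is the value function of the original problem. The closest work to ours is bootstrapped reward shaping [6], where the potential is $\beta$ times the current value estimate. There, the fixed-point potential is shown to be $\beta/(1+\beta)$ times the value function, and synchronous value iteration with discount $\gamma$ is shown to contract for $-1<\beta<(1-\gamma)/(1+\gamma)$. This sufficient condition admits no fixed positive gain as $\gamma\to1$. It also concerns a different iteration from the sampled, average-cost one in CACRL.

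Value learning has been viewed as a feedback system in [7], and [8] proves convergence of a sampled version under an instance-dependent spectral condition. Non-reversible chains can defeat accelerated value iteration [9]. Tabular temporal-difference (TD) learning can also diverge through delayed credit assignment [10] or off-policy differential updates [11]. To our knowledge, no necessary and sufficient stability region has been published for a self-trained potential, nor a limit on what such a potential can learn. The contributions are the following.

- **An exact stability region:** With tables, the sampled loop converges on every finite ergodic instance exactly when $\beta\le1$ and $\kappa\ge2\beta$ (Theorem 1). Convergence persists under a slower actor. Neither constant of CACRL has any slack.
- **A barrier for all state-wise linear rules:** No fixed linear filter of the reshaped critic, run on the critic's time scale, can recover more than half of the value function and remain stable on all XR queues (Theorem 2). This covers larger gains, momentum, averaged targets, and the on-policy forms of [5] and [6].
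- **A latency threshold:** For separate linear heads with centered features and i.i.d. traffic, we determine the exact gain beyond which no fixed uniformly ergodic policy is safe for all features (Theorem 3). CACRL is beyond it when $D\ge5$.

The divergence results hold for a fixed policy and a small initial step size, almost surely and from almost every initialization. They concern the premise of an ideal potential in [1], and do not contradict a theorem that assumes it.

## II. System Model and Problem Formulation

### A. System Model

We use the queue model of [1]. In each slot, a user receives a packet with probability $P_{\rm a}\in(0,1)$. The packet may be served in its arrival slot and the next $D-1$ slots, in first-come-first-served order, and is dropped if it is then incomplete. The state contains the channel and the original and remaining lengths of the packets of the last $D$ slots. A slot without an arrival has length zero. The action sets the transmit power, and thus the amount of data sent.

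Our examples have stationary traffic, so no context has to be inferred. In the convergence results, any context is treated as an observed part of the state.

### B. Problem Formulation

Each constraint has its own critic and potential, so we consider one cost $C(s,a)$. Let $P_{\rm T}$ be the transition kernel. For a policy $\pi$, let $d$ be the stationary state distribution and $f$ the average cost. Write

$$\bar Q(s)=\mathbb E_{a\sim\pi(\cdot|s)}Q(s,a),\qquad (P_{\rm T}U)(s,a)=\mathbb E[U(s_{t+1})\mid s_t=s,a_t=a].$$

The value functions of the original cost are defined, up to a constant, by

$$Q^\pi=C-f+P_{\rm T}V^\pi,\qquad V^\pi=\bar Q^\pi. \tag{1}$$

If $V=\alpha V^\pi$ up to a constant, the reshaped cost $\dot C_t=C(s_t,a_t)+V(s_{t+1})-V(s_t)$ satisfies

$$\mathbb E[\dot C_t\mid s_t,a_t]-f=\alpha\,(Q^\pi-V^\pi)+(1-\alpha)(C-f). \tag{2}$$

We call $\alpha$ the *share*. The first term of (2) charges an action immediately for its later consequences. The second is the delayed signal that remains. The problem is to find the largest share that a stable self-trained potential can attain.

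## III. The Self-Trained Reshaping Rules

### A. Outline of the Training Loop

Iteration $i$ consists of slots $iB,\ldots,iB+B-1$, for a fixed $B$. With tables, each of these slots contributes the critic increment

$$Q(s_t,a_t)\mathrel{+}=\upsilon_i\bigl[\dot C_t-\hat f_i+Q(s_{t+1},a'_{t+1})-Q(s_t,a_t)\bigr], \tag{3}$$

where $a'_{t+1}\sim\pi(\cdot|s_{t+1})$. The average cost is tracked by

$$\hat f_{i+1}=(1-\eta_i)\hat f_i+\frac{\eta_i}{B}\sum_{t=iB}^{iB+B-1}\dot C_t. \tag{4}$$

Here $\dot C_t$ uses the potential $V_i$ held at the start of the iteration. Let $\hat V_t$ be the average of $Q(s_t,\cdot)$ over a fixed number of fresh actions drawn from $\pi$. The *$(\beta,\kappa)$-rule* trains the potential by

$$V(s_t)\mathrel{+}=\kappa\upsilon_i\bigl[\beta\hat V_t-V(s_t)\bigr],\qquad \beta\ge0,\quad\kappa>0. \tag{5}$$

The value $\kappa=\infty$ stands for $V=\beta\bar Q$, the on-policy form of [6]. Table entries on the right-hand sides may be read at any prescribed earlier point of the same iteration, which covers mini-batches.

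CACRL descends the loss $|V(s_t)-\hat V_t|^2$ with the critic's step size [1, Sec. III-C]. It is therefore the $(1,2)$-rule.

We also consider *linear heads* $Q=\boldsymbol\omega^\top\boldsymbol\psi_Q(s,a)$ and $V=\boldsymbol\phi^\top\boldsymbol\psi_V(s)$, with fixed features and separate parameters. Each increment in (3) or (5) is then multiplied by the corresponding feature vector and added to that head's parameter.

### B. General Linear Rules

A *linear rule* keeps a finite-dimensional memory $\boldsymbol\xi(s)$ at each state and replaces (5) by

$$\boldsymbol\xi(s_t)\mathrel{+}=\upsilon_i\bigl[\mathbf F\boldsymbol\xi(s_t)+\boldsymbol b\hat V_t\bigr],\qquad V(s)=\boldsymbol c^\top\boldsymbol\xi(s)+G_\infty\bar Q(s). \tag{6}$$

The real coefficients are fixed before the instance is chosen. The transfer function is

$$G(z)=G_\infty+\boldsymbol c^\top(z\mathbf I-\mathbf F)^{-1}\boldsymbol b,$$

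and we take the realization to be minimal. Rule (5) has $G(z)=\beta/(1+z/\kappa)$. Fitting $V$ to $\hat V_t+V(s_t)$, the on-policy form of the adaptation step in [5], gives $G(z)=2/z$.

### C. Mean Dynamics and Share

Let $\boldsymbol w$ collect the trained quantities other than $\hat f$. With $\hat f=f$, the stationary mean increment per slot and per unit step size is affine in $\boldsymbol w$. We call its linear part $\mathbf H$ the *mean matrix*. For tables, with $U=\bar Q+V$, the system $d\boldsymbol w/d\tau=\mathbf H\boldsymbol w$ reads

$$\begin{aligned}
\tfrac{d}{d\tau}Q(s,a)&=d(s)\pi(a|s)\bigl[(P_{\rm T}U)(s,a)-V(s)-Q(s,a)\bigr],\\
\tfrac{d}{d\tau}\boldsymbol\xi(s)&=d(s)\bigl[\mathbf F\boldsymbol\xi(s)+\boldsymbol b\bar Q(s)\bigr].
\end{aligned} \tag{7}$$

When the cost is included, (1) shows that every equilibrium has $Q+V=Q^\pi$ up to a constant. It also has $V=G(0)\bar Q$, or $\bar Q=0$ if $G$ has a pole at zero. As in [6], the share is therefore

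$$\alpha=\frac{G(0)}{1+G(0)},$$

with $\alpha=1$ for a pole. We exclude $G(0)=-1$, which has no equilibrium unless $V^\pi$ is constant. Thus $\alpha>1/2$ exactly when $|G(0)|>1$ or $G$ has a pole at zero.

## IV. Theoretical Analyses of the Reshaping Loop

### A. Key Assumptions on Instances and Step Sizes

**Assumption 1** *(Instances).* Costs and features are bounded, and the state chain under $\pi$ is uniformly geometrically ergodic.

A *finite instance* has, in addition, finitely many states and actions. Transient states and actions of probability zero are removed from its tables.

**Assumption 2** *(Step sizes).* We have $\eta_i=\eta_0(1+i)^{-\varrho_2}$ and $\upsilon_i=\upsilon_0(1+i)^{-\varrho_3}$, where $\varrho_2,\varrho_3\in(1/2,1)$, $0<\eta_0<1$ and $\upsilon_0>0$.

Both assumptions are in force throughout. The policy is fixed unless a *slow actor* is mentioned. This means a finite instance on which iteration $i$ uses $\pi_{\boldsymbol\theta_i}$, where:

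- the probabilities $\pi_{\boldsymbol\theta}(a|s)$ are positive and Lipschitz on a compact parameter set;
- $\boldsymbol\theta_i$ is determined by earlier data;
- $\|\boldsymbol\theta_{i+1}-\boldsymbol\theta_i\|=O(\mu_i)$, with $\mu_i=(1+i)^{-\varrho_1}$ and $\varrho_1>\max(\varrho_2,\varrho_3)$.

The actor of [1] satisfies the last condition when its step size is $O(\mu_i)$.

We say that a rule *diverges* on an instance if there is $c>0$ such that, for every sufficiently small $\upsilon_0$ and Lebesgue-almost every $(\boldsymbol w_0,\hat f_0)$,

$$\limsup_{i\to\infty}\ \|\boldsymbol w_i\|\exp\Bigl(-c\sum_{j<i}\upsilon_j\Bigr)=\infty\quad\text{almost surely}.$$

For tables under (5), adding a multiple of $\boldsymbol e=(\mathbf 1,\beta\mathbf 1)$ to $(Q,V)$ changes no increment. Convergence is then understood in the quotient by $\boldsymbol e$.

**Lemma 1** *(The mean matrix decides).*

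1. If $\mathbf H$ has an eigenvalue with positive real part, the rule diverges.
2. For a $(\beta,\kappa)$-rule, suppose that all eigenvalues of $\mathbf H$ have negative real part (in the quotient, for tables). Then $\boldsymbol w_i$ converges almost surely to the equilibrium. With tables and a slow actor, if this condition holds for every $\boldsymbol\theta$, the distance from $\boldsymbol w_i$ to the equilibrium of $\pi_{\boldsymbol\theta_i}$ tends to zero almost surely.

*Proof:* See Appendix A. ∎

### B. Convergence with Lookup Tables

Entries of rare actions are updated slowly and lag behind the potential. The next inequality controls this lag for every action distribution.

**Lemma 2** *(Gain of one state).* Let $0\le\beta\le1$, $\kappa\ge2\beta$ and $G(z)=\beta/(1+z/\kappa)$. For a positive probability vector $(\pi_a)$, put $g_a(z)=\pi_a^2/(z+\pi_a)$ and $g=\sum_ag_a$. If $\operatorname{Re}z\ge0$ and $z\ne0$, then $1+G(z)g(z)\ne0$ and

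$$\Gamma(z):=\frac{|1+G(z)|\sum_a|g_a(z)|}{|1+G(z)g(z)|}<1. \tag{8}$$

*Proof:* Put $u=1/\kappa\ge0$, so that

$$\Gamma=\frac{|1+\beta+uz|\sum_a|g_a|}{|1+uz+\beta g|}.$$

On the closed right half-plane, $1+uz+\beta g$ has real part at least one.

First let $z=\mathrm iy$ with real $y\ne0$, and define

$$c_a=\frac{\pi_a^2}{\pi_a^2+y^2},\qquad m=\sum_a\pi_ac_a,\qquad n=\sum_ac_a.$$

Then $g=m-\mathrm iyn$, and Jensen's inequality gives $(\sum_a|g_a|)^2=(\sum_a\pi_a\sqrt{c_a})^2\le m$. Moreover,

$$m<1,\qquad m\le n,\qquad 1-m=y^2\sum_a\frac{\pi_a}{\pi_a^2+y^2}\ge y^2n.$$

Since $\beta\le1$, we have $1-\beta^2m\ge0$. Hence

$$\begin{aligned}
&|1+uz+\beta g|^2-m\,|1+\beta+uz|^2\\
&\quad=(1-m)(1-\beta^2m)+y^2\bigl[(u-\beta n)^2-u^2m\bigr]\\
&\quad\ge y^2\bigl[u^2(1-m)+n(1-2\beta u)+\beta^2n(n-m)\bigr].
\end{aligned}$$

All three terms in the last bracket are nonnegative. The first is positive if $u>0$, and the second is positive if $u=0$. This proves (8) on the imaginary axis.

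The function $\Gamma$ is a sum of moduli of holomorphic functions, so it is subharmonic. It equals one at the origin and tends to zero at infinity. The strong maximum principle gives (8) in the open half-plane. ∎

**Theorem 1** *(Exact stability region).* Let $\beta\ge0$ and $0<\kappa\le\infty$, and use tables.

1. Suppose $\beta\le1$ and $\kappa\ge2\beta$. On every finite instance and from every initialization, almost surely and up to additive constants,
$$V_i-\frac{\beta}{1+\beta}V^{\pi}\to0,\qquad Q_i+V_i-Q^{\pi}\to0.$$
The same holds under a slow actor, with $\pi_{\boldsymbol\theta_i}$ in place of $\pi$.
2. Otherwise, for every $D\ge2$, the rule diverges on some finite single-user XR instance with latency $D$ and a fixed policy.

*Proof:* Part 2 is proved in Section IV-C. For part 1, we verify the condition of Lemma 1.

Suppose $\mathbf H\boldsymbol w=\lambda\boldsymbol w$ with $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$. Fix $s$, and put $z=\lambda/d(s)$, $\pi_a=\pi(a|s)$ and $T_a=(P_{\rm T}U)(s,a)$. By (7),

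$$Q(s,a)=\frac{\pi_a}{z+\pi_a}\bigl(T_a-V(s)\bigr),\qquad V(s)=G(z)\bar Q(s).$$

Averaging over actions gives $(1+Gg)\bar Q(s)=\sum_ag_aT_a$. Since $U(s)=(1+G)\bar Q(s)$, we obtain

$$|U(s)|\le\Gamma(z)\max_{s'}|U(s')|.$$

Applying Lemma 2 at a maximizing state forces $U=0$. Then all $T_a$ vanish, and so do $\bar Q$, $V$ and $Q$. Hence $\lambda$ is not an eigenvalue.

If $\mathbf H\boldsymbol w=0$, then $V=\beta\bar Q$ and $Q+V=P_{\rm T}U$. Thus $U$ is invariant under the state chain and is constant. The kernel is therefore spanned by $\boldsymbol e$. By stationarity of $d$, the functional $\sum_{s,a}Q(s,a)$ vanishes on the range of $\mathbf H$. It does not vanish at $\boldsymbol e$, so zero is an algebraically simple eigenvalue. All eigenvalues in the quotient consequently have negative real part. The limits are the equilibria of Section III-C. ∎

### C. The One-Half Barrier

For $N\ge2$ and $0<p\le1$, let $\mathcal R(N,p)$ be a ring with states $\mathbb Z_N$. One action, taken with probability $1-p$, leaves the state unchanged. The other advances it by one. The stationary distribution is uniform, and the first action is omitted when $p=1$.

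**Lemma 3** *(Unstable rings).* In each of the following cases, the mean matrix has an eigenvalue with positive real part on some $\mathcal R(N,p)$:

1. a linear rule with share $\alpha>1/2$;
2. a $(\beta,\kappa)$-rule with $\kappa<2\beta$.

*Proof:* Put $\vartheta=2\pi/N$ and $\zeta=e^{\mathrm i\vartheta}$. We seek an eigenvalue $z/N$ with $\bar Q(j)=\zeta^j$. Equation (7) is solved by $\boldsymbol\xi(j)=(z\mathbf I-\mathbf F)^{-1}\boldsymbol b\,\zeta^j$ and

$$Q(j,\text{stay})=\frac{1-p}{z+1-p}\,\zeta^j,\qquad Q(j,\text{advance})=\frac{p\,[\zeta+(\zeta-1)G(z)]}{z+p}\,\zeta^j,$$

provided these entries average to $\zeta^j$. With $z=px$, that condition is

$$\frac{(1+x)(1-p+x)}{1-p+px}=\zeta+(\zeta-1)G(px). \tag{9}$$

It suffices to find a root with $\operatorname{Re}x>0$.

*Case 1, with $G(0)$ finite.* As $p\to0$, both sides of (9) converge locally uniformly, and the limiting equation is

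$$(1+x)^2=\Xi,\qquad \Xi=1+(1+G(0))(\zeta-1). \tag{10}$$

It has a root with positive real part if $|\Xi|+\operatorname{Re}\Xi>2$. This holds whenever $(\operatorname{Im}\Xi)^2>4(1-\operatorname{Re}\Xi)$. For $G(0)>1$, the latter inequality is

$$(1+G(0))\cos^2(\pi/N)>2, \tag{11}$$

which is true for large $N$. For $G(0)<-1$, take $N=2$, so that $\Xi=-1-2G(0)>1$. By Hurwitz's theorem on zeros of holomorphic limits, the root persists for small $p$.

*Case 1, with a pole.* Write $G(z)=\gamma z^{-l}(1+O(z))$ with $\gamma\ne0$ and $l\ge1$. Substitute $x=p^{-l/(l+2)}v$ and multiply (9) by $p^{2l/(l+2)}$. Locally uniformly in $v\ne0$, the limiting equation is $v^2=(\zeta-1)\gamma v^{-l}$. Its $l+2\ge3$ roots are equally spaced on a circle about the origin, so one has positive real part. Hurwitz's theorem applies again.

*Case 2.* Take $p=1$. Then (9) becomes $\zeta=1+z/(1+G(z))$. With $v=z/(1+\beta)$, taking logarithms gives

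$$\mathrm i\vartheta=v+\Bigl(\frac\beta\kappa-\frac12\Bigr)v^2+O(v^3).$$

By the inverse function theorem, for small $\vartheta$ there is a root

$$v=\mathrm i\vartheta+\Bigl(\frac\beta\kappa-\frac12\Bigr)\vartheta^2+O(\vartheta^3).$$

Its real part is positive for large $N$. ∎

The ring describes the progress of the packet at the head of a busy buffer. The next lemma makes this precise in two ways.

**Lemma 4** *(Rings inside XR queues).* Suppose that a linear rule has an eigenvalue with positive real part on $\mathcal R(N,p)$. Then it has one in each of the following single-user systems, with a constant channel and packets of $N$ data units.

1. The latency $D\ge2$ is arbitrary, $P_{\rm a}<1$ is sufficiently close to one, the policy is suitably chosen, and the tables are indexed by the full state.
2. The latency is sufficiently large and $P_{\rm a}=p/N$. The transmitter is switched on independently with probability $p$ in each slot, and can then send one unit. The tables are indexed by the progress of the head packet.

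*Proof:* See Appendix B. ∎

**Theorem 2** *(One-half barrier).* Every linear rule with share greater than $1/2$ diverges on an XR instance of each kind in Lemma 4. Hence the largest share of a linear rule that diverges on no finite instance with full tables is exactly $1/2$. CACRL attains it.

*Proof:* Lemmas 3, 4 and 1 give the divergence. Attainment is Theorem 1-1) with $(\beta,\kappa)=(1,2)$. ∎

The same three lemmas prove Theorem 1-2), since $\beta>1$ is case 1 of Lemma 3 and $\kappa<2\beta$ is case 2.

*Remark 1:* The barrier concerns rules of the form (6). It does not cover coefficients tuned to the instance, visit-dependent step sizes, or an asymptotically slower potential. Nor does it cover a separate learner trained on the original cost, in the spirit of [4].

### D. The Latency Threshold for Linear Heads

Features are *centered* if their stationary means vanish. For $D\ge2$, let $\mathbf S$ be the shift on $\mathbb R^D$ given by $(\mathbf S\boldsymbol y)_l=y_{l-1}$, where $0\le l<D$ and $y_{-1}=0$. Define

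$$\nu_D=\min_{0\le\epsilon\le1}\|(1-\epsilon)\mathbf I+\epsilon\mathbf S\|_2,\qquad \sigma_D=\sqrt{1-\nu_D^2},\qquad \beta_D=\frac{2\sigma_D}{1-\sigma_D}. \tag{12}$$

The number $\sigma_D$ is the cosine of Gustafson's operator angle [14] of $\mathbf I-\mathbf S$.

**Theorem 3** *(Latency threshold).* Consider the $(\beta,\kappa)$-rule with linear heads and any $0<\kappa<\infty$.

1. Let $\beta>\beta_D$. Suppose that some user has latency $D$ and i.i.d., bounded, non-constant arrival lengths. There is one centered feature for each head such that the rule diverges under every fixed policy satisfying Assumption 1.
2. Let $\beta<\beta_D$. Suppose that $(s_{t+D},a_{t+D})$ is independent of $(s_t,a_t)$ in steady state. Then the rule converges almost surely for all centered features that are linearly independent, in stationary $L^2$, within each head.
3. We have
$$\sin\frac{\pi}{2D+1}\le\sigma_D\le\sqrt{\frac{D+1}{D-1}}\,\sin\frac{\pi}{2D+2}.$$
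In particular, $\beta_D\sim\pi/D$. Also, $\beta_D>1$ for $D\le4$ and $\beta_D<1$ for $D\ge5$.

*Proof:* See Appendix C. ∎

With i.i.d. arrivals and channels, part 2 applies to every single-user scheduler that serves a packet only in its last slot. The threshold in part 1 therefore cannot be lowered. We make no stability claim below $\beta_D$ for schedulers with longer memory.

*Remark 2:* Greater representational capacity does not by itself remove the divergence. Fix a policy in part 1 and append any finite set of bounded features, scaled by $\delta>0$. As $\delta\to0$, the mean matrix tends to the old one padded with zeros, so the unstable eigenvalue persists. On a finite instance, both heads can thus represent every function and still diverge. In contrast, on-policy linear TD learning with a fixed cost is stable under the standard conditions of [12].

## V. Worked Examples

### A. Doubling the Gain

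A gain of about two performed best in the Atari experiments of [6]. In our setting, $\beta=2$ has share $2/3$, and (11) holds for $N\ge6$. At $N=6$, equation (10) has a root with

$$\operatorname{Re}x=\sqrt{(\sqrt7-1/2)/2}-1\approx0.036.$$

For any fixed $\kappa$, the on–off scheduler of Lemma 4 with six-unit packets therefore makes this rule diverge, once $p$ is small enough and then $D$ is large enough.

### B. Aiming at the Whole Value Function

For $G(z)=2/z$ and $N=2$, equation (9) becomes

$$x^3+2x^2+(6-2p)x+4(1-p)/p=0.$$

By the Routh criterion, it has a root with positive real part when $p<2-\sqrt3$. Two-unit packets and a duty cycle of $1/4$ thus suffice in Lemma 4-2).

### C. CACRL with a Five-Slot Latency

Weight the five most recent standardized packet lengths, newest first, by $(1,2,2,2,1)$ for the critic feature and by $(-1,0,2,2,3)$ for the potential feature. Formula (18) of Appendix C gives

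$$\mathbf H=\begin{pmatrix}-2&4\\10\kappa\beta&-18\kappa\end{pmatrix},\qquad\det\mathbf H=\kappa(36-40\beta).$$

For CACRL, the eigenvalues are $-19\pm\sqrt{369}$, and one is positive. Changing $\kappa$ does not help. Without the feedback ($\beta=0$), the same features give a convergent critic.

## VI. Conclusion

With tables, the reshaping loop of CACRL converges without an ideal potential and learns half of the value function. Raising its gain or lowering its relative step size destroys the guarantee, and no state-wise linear rule on the same time scale can guarantee a larger share. With linear heads, even the original constants can fail under every fixed uniformly ergodic policy once $D\ge5$. The behavior of fully trained nonlinear networks, and of an actor driven by a diverging critic, is not determined here.

## Appendix A: Proof of Lemma 1

We treat both parts together. In part 1, $\boldsymbol x_i$ is the difference between two runs on the same data, so it obeys the updates with zero cost. In part 2, $\boldsymbol x_i$ is $\boldsymbol w_i$ minus the current equilibrium, taken in the quotient for tables. For a fixed policy, set $\mu_i=0$.

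**Step 1: Noise.** We use the Poisson-equation method [13]. Let $Y_i$ be a bounded function of the samples of iteration $i$, Lipschitz in $\boldsymbol\theta_i$, with stationary mean zero. Let $y_{\boldsymbol\theta}(s)$ be its mean given $s_{iB}=s$, and let $P_{\boldsymbol\theta}$ be the state transition operator.

The function $u_{\boldsymbol\theta}=\sum_{l\ge0}P_{\boldsymbol\theta}^{lB}y_{\boldsymbol\theta}$ is bounded. Under a slow actor it is Lipschitz in $\boldsymbol\theta$, as are $f$, $\mathbf H$ and the equilibrium, because the chain is finite and irreducible on a compact parameter set. Thus $Y_i$ is a bounded martingale difference plus

$$u_{\boldsymbol\theta_i}(s_{iB})-u_{\boldsymbol\theta_{i+1}}(s_{(i+1)B})+O(\mu_i).$$

Martingale convergence and summation by parts show that $\sum_i\upsilon_iY_i$ and $\sum_i\eta_iY_i$ converge almost surely. Fix a sample path on which this holds for the finitely many choices of $Y_i$ used below.

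**Step 2: The average-cost estimate.** Fix a large $n$. For $i\ge n$, write $\hat f_i=f_i^0+e_i$. Here $f^0$ starts at $\hat f_n$ and averages the original costs, while $e$ starts at zero and averages the reshaping terms.

In part 1, consider solutions with $\hat f_n=0$, so that $f^0=0$, and put $\chi=0$. In part 2, put $\chi=1+|\hat f_n|$. Step 1 and $\mu_i=o(\eta_i)$ then give $f_i^0-f(\boldsymbol\theta_i)\to0$. In both parts, define

$$M_i=\chi+\max_{n\le j\le i}\|\boldsymbol x_j\|.$$

The reshaping terms telescope within each iteration, so

$$e_i=\frac1B\sum_{j=n}^{i-1}\gamma_j\bigl[V_j(s_{(j+1)B})-V_j(s_{jB})\bigr],\qquad\gamma_j=\eta_j\prod_{l=j+1}^{i-1}(1-\eta_l).$$

In this formula we may normalize each $V_j$ to vanish at a reference state. Since $\sum_j\gamma_j\le1$, we first obtain $e_i=O(M_i)$. Consequently, $\boldsymbol x_{i+1}-\boldsymbol x_i$ and $V_{i+1}-V_i$ are $O(\upsilon_iM_i)$.

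For large $n$, we have $\eta_j^{-1}-\eta_{j-1}^{-1}\le1$, so $\gamma_j$ is nondecreasing in $j$. Replace $V_j(s_{(j+1)B})$ by $V_{j+1}(s_{(j+1)B})$ and sum by parts. This yields

$$e_i=O\bigl((\eta_n+\upsilon_n)M_i\bigr). \tag{13}$$

**Step 3: Comparison with the mean flow.** One iteration has the form

$$\boldsymbol x_{i+1}=\boldsymbol x_i+\upsilon_i(\mathbf H_i\boldsymbol x_i+\boldsymbol h_i+\boldsymbol r_i).$$

Step 1 applies to $\mathbf H_i-B\mathbf H(\boldsymbol\theta_i)$ and to $\boldsymbol h_i$, the sampled increment at equilibrium. The remainder collects the error in $\hat f_i$, the changes within the iteration, and the motion of the equilibrium. By (13) and $\mu_i=o(\upsilon_i)$,

$$\|\boldsymbol r_i\|\le O\bigl((\eta_n+\upsilon_n)M_i\bigr)+o(1).$$

In part 1, both $\boldsymbol h_i$ and the $o(1)$ term are absent.

Fix $T,\delta>0$, and consider $j\ge i$ with $\tau_{ij}:=B\sum_{l=i}^{j-1}\upsilon_l\le T+1$. Gronwall's inequality shows that $M_j$ and the total variation of $\boldsymbol x$ on $[i,j]$ are $O(M_i)$. Summation by parts and Step 1 then give

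$$\sum_{l=i}^{j-1}\upsilon_l\bigl[(\mathbf H_l-B\mathbf H(\boldsymbol\theta_l))\boldsymbol x_l+\boldsymbol h_l\bigr]=o(M_i).$$

Also, $\mathbf H(\boldsymbol\theta_l)-\mathbf H(\boldsymbol\theta_i)=o(1)$ on this interval. A second use of Gronwall's inequality gives

$$\|\boldsymbol x_j-e^{\tau_{ij}\mathbf H(\boldsymbol\theta_i)}\boldsymbol x_i\|\le\delta M_i. \tag{14}$$

For sufficiently large $n$, this holds for all $i\ge n$ in part 1, uniformly over the solutions considered. In part 2 it holds for all sufficiently large $i$. We divide these iterations into blocks of length $\tau\in[T,T+1]$.

**Step 4: Convergence.** By compactness, there are $K\ge1$ and $T$ such that $\|e^{\tau\mathbf H(\boldsymbol\theta)}\|$ is at most $K$ for $\tau\ge0$ and at most $1/4$ for $\tau\ge T$. Take $\delta=1/(8K)$.

Choose $R\ge\chi$ such that $\|\boldsymbol x_i\|\le R$ and $M_i\le4KR$ at the start of the first block. By (14), the norm is at most $2KR$ within the block and at most $R$ at its end. Both inequalities therefore persist from block to block. Hence $\boldsymbol x_i$ and $\hat f_i$ are bounded, and $M_i$ is bounded uniformly in $n$. Applying (14) with arbitrarily small $\delta$ now gives $\boldsymbol x_i\to0$.

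**Step 5: Divergence.** Split the space into the invariant subspaces $E_+$ and $E_0$ of eigenvalues with positive and nonpositive real part. Use the norm $\max(\|\boldsymbol x^+\|,\|\boldsymbol x^0\|)$. Growth is exponential on $E_+$ and at most polynomial on $E_0$. Hence there are $T$ and $\Lambda\ge1$ such that, for $\tau\in[T,T+1]$, the map $e^{\tau\mathbf H}$ expands by at least $4\Lambda$ on $E_+$ and by at most $\Lambda$ on $E_0$. Put

$$K=1+\max_{0\le\tau\le T+1}\|e^{\tau\mathbf H}\|,\qquad\delta=1/K.$$

Start from a nonzero $\boldsymbol x_n\in E_+$. Suppose a block begins with $\|\boldsymbol x_i^0\|\le\|\boldsymbol x_i^+\|$ and $M_i\le K\|\boldsymbol x_i\|$. By (14), the norm stays at most $K\|\boldsymbol x_i\|$ in the block, and at its end

$$\|\boldsymbol x^+\|\ge3\Lambda\|\boldsymbol x_i\|,\qquad\|\boldsymbol x^0\|\le2\Lambda\|\boldsymbol x_i\|.$$

Both conditions persist, and the norm at least triples in each block.

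The linear part of an iteration, acting on $(\boldsymbol w,\hat f)$, is

$$\begin{pmatrix}\mathbf I+O(\upsilon_i)&O(\upsilon_i)\\O(1)&1-\eta_i\end{pmatrix}.$$

It is invertible for every $i$ when $\upsilon_0$ is small, so the growing solution extends back to $i=0$. Fix $0<c<B\log3/(T+1)$. On this sample path, the initial values with $\sup_i\|\boldsymbol w_i\|e^{-c\sum_{j<i}\upsilon_j}<\infty$ form a proper affine subspace or the empty set. Fubini's theorem completes the proof. ∎

## Appendix B: Proof of Lemma 4

**Full tables.** For $1\le j\le N$, let $s^{(j)}$ be the state with $D$ packets in which the oldest has $j$ units left and the others are untouched. Use the following policy:

- At $s^{(j)}$, send $N$ units with probability $1-p$.
- With the remaining probability $p$, send $N+1$ units if $j\ge2$, and nothing if $j=1$.
- At every other state, send nothing.

If a new packet arrives, the first action returns to $s^{(j)}$. The second leads to $s^{(j-1)}$ when $j\ge2$. At $j=1$, it causes a dropout and leads to $s^{(N)}$. Thus, for $P_{\rm a}=1$, these states form $\mathcal R(N,p)$. Every state enters this ring within $D$ slots, so the stationary distribution is unique.

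For $P_{\rm a}<1$, every state can reach the empty state, which has a self-loop. There is therefore a single recurrent class. It is aperiodic, contains the ring, and does not depend on $P_{\rm a}$. As $P_{\rm a}\to1$, every limit of its stationary distributions is stationary for $P_{\rm a}=1$, and hence uniform on the ring.

By (7), the mean matrix converges to a matrix whose rows outside the ring vanish and whose ring block is the mean matrix of $\mathcal R(N,p)$. Continuity of eigenvalues proves part 1.

**On–off scheduling.** The full chain again has a single finite aperiodic recurrent class. Let $a_t\in\{0,1\}$ indicate that the transmitter is on. Let $j_t$ be the number of units already sent from the head packet, with $j_t=0$ for an empty buffer. Call a slot *wasted* if $a_t=1$ and the buffer is empty, and let $W$ be its stationary probability. Unless the slot is wasted or ends with a dropout,

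$$j_{t+1}=j_t+a_t\pmod N. \tag{15}$$

Consider $D$ consecutive slots in steady state. After the first wasted slot among them, no packet can expire in the rest of this window. The number of further wasted slots is therefore the running maximum of a random walk with increments $a_t-N\mathbf 1\{\text{arrival at }t\}$. These increments are bounded, independent and centered. Doob's inequality gives $DW\le1+O(\sqrt D)$, so $W\to0$ as $D\to\infty$.

On average, $p$ units arrive and $p-W$ units are sent per slot. Hence $W$ units are discarded per slot, and the dropout probability is at most $W$.

Any limit of the stationary law of $(j_t,a_t,j_{t+1})$ thus satisfies (15). In it, $a_t$ is independent of $j_t$, and $j_t$ and $j_{t+1}$ have the same distribution. It must be the stationary law of $\mathcal R(N,p)$. The mean matrix of tables indexed by $j_t$ depends linearly on this law, so it converges to that of the ring. This proves part 2. ∎

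## Appendix C: Proof of Theorem 3

Put $\mathbf L=\mathbf I-\mathbf S$. The bidiagonal matrix $\mathbf I+\mathbf S$ has singular values $2\cos(l\pi/(2D+1))$, $1\le l\le D$. Taking $\epsilon=1/2$ in (12) therefore proves the lower bound in part 3. The norm in (12) equals one at both endpoints, so a minimizer $\epsilon$ lies in $(0,1)$. Fix it.

Let $A$ be any Hilbert space operator with $\|(1-\epsilon)I+\epsilon A\|\le\nu_D$, and put $\ell=(I-A)q$. Expanding $\|q-\epsilon\ell\|^2\le\nu_D^2\|q\|^2$ gives

$$\operatorname{Re}\langle\ell,q\rangle\ge\frac{\sigma_D^2\|q\|^2+\epsilon^2\|\ell\|^2}{2\epsilon}\ge\sigma_D\|\ell\|\|q\|. \tag{16}$$

**Part 3.** Take $y_l=\sin((l+1)\vartheta)$ with $\vartheta=\pi/(D+1)$. Then $\|\boldsymbol y\|^2=(D+1)/2$, and

$$\begin{aligned}
\langle\mathbf L\boldsymbol y,\boldsymbol y\rangle&=(1-\cos\vartheta)\|\boldsymbol y\|^2,\\
\|\mathbf L\boldsymbol y\|^2&=2(1-\cos\vartheta)\|\boldsymbol y\|^2-\sin^2\vartheta\ge(1-\cos\vartheta)(D-1).
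\end{aligned}$$

Inequality (16) with $A=\mathbf S$ gives the upper bound. Finally, $\beta_D$ increases with $\sigma_D$ and equals one at $\sigma_D=1/3$. Both bounds decrease in $D$, and

$$\sin(\pi/9)>1/3>\sqrt{3/2}\,\sin(\pi/12).$$

**Part 1.** The matrix $(\mathbf I-\epsilon\mathbf L)^\top(\mathbf I-\epsilon\mathbf L)$ is tridiagonal with positive off-diagonal entries, so its largest eigenvalue is simple. Let $\boldsymbol y$ be a corresponding unit eigenvector. Differentiating this eigenvalue at the minimizing $\epsilon$ gives $\langle\boldsymbol y-\epsilon\mathbf L\boldsymbol y,\mathbf L\boldsymbol y\rangle=0$. Together with $\|\boldsymbol y-\epsilon\mathbf L\boldsymbol y\|=\nu_D$, this yields

$$\langle\mathbf L\boldsymbol y,\boldsymbol y\rangle=\sigma_D\|\mathbf L\boldsymbol y\|. \tag{17}$$

Let $\boldsymbol u_t\in\mathbb R^D$ list the user's last $D$ original packet lengths, newest first, standardized to mean zero and variance one. It is a function of the state. Under every policy,

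$$\mathbb E[\boldsymbol u_t\boldsymbol u_t^\top]=\mathbf I,\qquad\mathbb E[\boldsymbol u_{t+1}\boldsymbol u_t^\top]=\mathbf S.$$

For features $\psi_Q=\boldsymbol y^\top\boldsymbol u_t$ and $\psi_V=\boldsymbol x^\top\boldsymbol u_t$, the mean matrix is therefore

$$\mathbf H=\begin{pmatrix}-\langle\mathbf L\boldsymbol y,\boldsymbol y\rangle&-\langle\mathbf L\boldsymbol y,\boldsymbol x\rangle\\ \kappa\beta\langle\boldsymbol x,\boldsymbol y\rangle&-\kappa\|\boldsymbol x\|^2\end{pmatrix}. \tag{18}$$

Choose $\boldsymbol x=\boldsymbol y-\mathbf L\boldsymbol y/\|\mathbf L\boldsymbol y\|$. By (17),

$$\det\mathbf H=\kappa\|\mathbf L\boldsymbol y\|(1-\sigma_D)\bigl[2\sigma_D-\beta(1-\sigma_D)\bigr].$$

This is negative for $\beta>\beta_D$. Hence $\mathbf H$ has a positive eigenvalue, and Lemma 1 applies.

**Part 2.** Work in the complex $L^2$ space of centered functions of the stationary pair $(s,a)$. Let $A$ be the adjoint of the transition operator. It is a contraction, and the independence assumption gives $A^D=0$.

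We use the shift model of a nilpotent contraction, as in [15]. With $\Delta=(I-A^*A)^{1/2}$, the map

$$q\mapsto(\Delta q,\Delta Aq,\ldots,\Delta A^{D-1}q)$$

is an isometry, because the squared norms telescope. It intertwines $A$ with $\mathbf S^\top\otimes I$. Hence $\|(1-\epsilon)I+\epsilon A\|\le\nu_D$, and (16) applies.

Suppose $(\boldsymbol\omega,\boldsymbol\phi)$ is an eigenvector of $\mathbf H$ with eigenvalue $\lambda$, where $\operatorname{Re}\lambda\ge0$. Let $q$ and $v$ be the functions it represents, and put $\ell=(I-A)q$. Pairing the two blocks of the eigenvalue equation with $\boldsymbol\omega$ and $\boldsymbol\phi$ gives

$$\lambda\|\boldsymbol\omega\|^2=-\langle\ell,q+v\rangle,\qquad\lambda\|\boldsymbol\phi\|^2=\kappa\langle v,\beta q-v\rangle.$$

The second identity implies $\|v-\beta q/2\|\le\beta\|q\|/2$. The first, together with (16), then gives

$$0\ge\operatorname{Re}\langle\ell,q+v\rangle\ge\Bigl[\Bigl(1+\frac\beta2\Bigr)\sigma_D-\frac\beta2\Bigr]\|\ell\|\|q\|.$$

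The bracket is positive for $\beta<\beta_D$, and $I-A$ is invertible. Thus $q=0$, and then $v=0$, contradicting linear independence of the features. All eigenvalues have negative real part, and Lemma 1 gives convergence. ∎

## References

[1] K. Wang and A. Liu, "Context-aware constrained reinforcement learning based energy-efficient power scheduling for non-stationary XR data traffic," arXiv:2503.09391, 2025.

[2] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *Proc. ICML*, 1999.

[3] S. Devlin and D. Kudenko, "Dynamic potential-based reward shaping," in *Proc. AAMAS*, 2012.

[4] M. Grześ and D. Kudenko, "Online learning of shaping rewards in reinforcement learning," *Neural Networks*, vol. 23, 2010.

[5] H. Zou, T. Ren, D. Yan, H. Su, and J. Zhu, "Reward shaping via meta-learning," arXiv:1901.09330, 2019.

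[6] J. Adamczyk, V. Makarenko, S. Tiomkin, and R. V. Kulkarni, "Bootstrapped reward shaping," in *Proc. AAAI*, 2025, arXiv:2501.00989.

[7] A.-m. Farahmand and M. Ghavamzadeh, "PID accelerated value iteration algorithm," in *Proc. ICML*, 2021.

[8] M. Bedaywi, A. Rakhsha, and A.-m. Farahmand, "PID accelerated temporal difference algorithms," arXiv:2407.08803, 2024.

[9] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Operations Research*, vol. 71, 2023.

[10] B. Daley, M. C. Machado, and M. White, "Demystifying the recency heuristic in temporal-difference learning," arXiv:2406.12284, 2024.

[11] D. Antrobius and S. Zhang, "On the divergence of differential temporal difference learning without local clocks," arXiv:2605.06874, 2026.

[12] J. N. Tsitsiklis and B. Van Roy, "Average cost temporal-difference learning," *Automatica*, vol. 35, 1999.

[13] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

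[14] K. Gustafson, "The angle of an operator and positive operator products," *Bull. Amer. Math. Soc.*, vol. 74, 1968.

[15] U. Haagerup and P. de la Harpe, "The numerical radius of a nilpotent operator on a Hilbert space," *Proc. Amer. Math. Soc.*, vol. 115, 1992.
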